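# Counterexamples to simultaneous recovery in mean field games with unit mass and a fixed terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang recover the running cost and a kinetic Hamiltonian of a mean field game from the initial and lateral values of the value function. They use populations of arbitrarily small mass, and for a non-local running cost one terminal cost is enough. We show how this breaks down when the populations must be probability densities.

First, on the unit ball of any dimension and for any positive volatility, we construct a continuum of monotone games with different Hamiltonians and different running costs whose data agree for every initial probability density. The running costs are pair interactions with measure kernels, and the common terminal cost depends on the final density.

Second, in dimension one, for smooth kernels and zero terminal cost, any Lipschitz stability constant is at least $\exp(T\sqrt R/9)$. Here $T$ is the horizon and $R$ is a large bound on the operator norm of the running cost. With small masses, and errors measured per unit mass, the constant is independent of $R$.

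Third, for zero volatility, in dimension one and with a Lipschitz kernel, uniqueness fails with zero terminal cost. For a non-monotone family it still fails when the terminal cost is varied among even functions.

## 1. Introduction

### 1.1. Mathematical setup

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, $Q=\overline\Omega\times[0,T]$ and $\Sigma=\partial\Omega\times[0,T]$. We study the mean field game (MFG) system

$$
\begin{cases}
-\partial_tu-\beta\Delta u+\frac\kappa2|\nabla u|^2=Fm&\text{in }Q,\\
\partial_tm-\beta\Delta m-\operatorname{div}(\kappa m\nabla u)=0&\text{in }Q,\\
\partial_\nu u=\beta\,\partial_\nu m=0&\text{on }\Sigma,\\
u(\cdot,T)=\psi+Gm(\cdot,T),\quad m(\cdot,0)=m_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

The volatility $\beta\ge0$ is known. The Hamiltonian is $\frac\kappa2|p|^2$, and throughout the paper $\kappa$ is a positive constant. The costs $F$ and $G$ are linear operators in the space variable, typically $Fm(x)=\int_\Omega K(x,y)m(y)\,dy$. The operator $G$ is known, and one seeks $(F,\kappa)$ from

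$$
\mathcal N(m_0,\psi)=\big(u|_\Sigma,\ u(\cdot,0)\big).
$$

Fix $\alpha\in(0,1)$. Inputs are taken from $X=\{f\in C^{2+\alpha}(\overline\Omega):\partial_\nu f=0\}$, and we write

$$
\mathcal O_a=\Big\{m_0\in X:\ m_0\ge0,\ \int_\Omega m_0=a\Big\},\qquad \mathcal O=\bigcup_{0<a\le1}\mathcal O_a .
$$

### 1.2. Background and motivation

For $G=0$, Liu and Zhang [1] prove that $\mathcal N$ determines a possibly variable $\kappa$ together with a running cost that is either local and analytic, or given by a smooth kernel. See also [2, Section 3.3]. They remark that the running cost is obtained from $\mathcal N(\cdot,0)$ alone.

Their proof differentiates at the empty population, so it needs inputs in $\mathcal O$, although the law of a player belongs to $\mathcal O_1$. They credit the simultaneous recovery to this relaxation. We ask whether only the proof needs the relaxation, or whether the result itself does.

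Small masses also underlie the uniqueness theorems of Liu, Mou and Zhang [3], reviewed in the recent survey [4]. The non-uniqueness examples in [3] concern costs that do not vanish at zero density. For probability densities, running costs have been recovered when the Hamiltonian is known [5, 6]. Liu and Lo [7] recover both unknowns from a different measurement, namely Cauchy data near a stable stationary state.

Lambrecht and Laurière [8] show that population trajectories do not identify the costs of a linear-quadratic game. For instance, all costs may be multiplied by one constant. Observing $u$ removes that ambiguity. In our examples the observed values of $u$ agree while the populations move differently. We know of no earlier example in which the unit mass constraint causes such a failure for the pair $(F,\kappa)$.

| Source | Mass | Terminal cost | Kernel of $F$ | Conclusion |
|---|---|---|---|---|
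| [1] | small | varied | smooth | $(F,\kappa)$ determined |
| Proposition 2.2, $\beta>0$ | small | $Gm$ | measure | $F$ determined stably |
| Theorem 2.3, $\beta>0$, balls | one | $Gm$ | measure | neither determined |
| Theorem 2.4, $\beta>0$, $n=1$ | one | zero | smooth | exponential instability |
| Theorem 2.5, $\beta=0$, $n=1$ | one | zero, or even and varied | Lipschitz | neither determined |

### 1.3. Discussion on technical developments

An exact counterexample has to match the variations of $\mathcal N$ of all orders. We achieve this by making the value function linear in the density, $u=Wm$. The coefficient $\kappa$ then produces two quadratic terms, one in the Hamiltonian and one through the transport of $m$. We choose $W$ so that they cancel. What remains is linear in $m$ and proportional to $a\kappa$, where $a$ is the mass. The running cost can absorb this term at one prescribed mass.

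The ingredients have precedents.

- Distribution functions of rank-based diffusions solve Burgers' equation [9].
- Carmona, Cerenzia and Palmer [10] use three-body identities of Calogero–Sutherland type to build games whose value is linear in the measure.
- The independence of $\kappa$ was suggested by the one-dimensional stochastic Burgers equation, whose invariant measure does not depend on the strength of the nonlinearity [11].
- Theorem 2.5(b) adapts the isochronous oscillations of a cold plasma [12] and their critical threshold [13].

For smooth kernels the cancellation cannot be exact (Proposition 5.1). We show that smoothing at scale $\sigma$ leaves a defect involving only triples of points within distance $2\sigma$. This is small enough to offset the growth of the kernel, uniformly over all initial probability densities. Strong coupling then makes the terminal cost negligible.

Section 2 states the results, and Section 3 treats the forward problems. Section 4 contains the two cancellation identities, and Section 5 completes the proofs.

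## 2. Preliminaries and statement of main results

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. For $\beta>0$, solutions belong to $C^{2+\alpha,1+\alpha/2}(Q)^2$. For $\beta=0$ we require $u,\nabla u\in C^1(Q)$ and $m\in C(Q)$, and the second equation holds in distributions.

### 2.1. Admissible class

**Definition 2.1.** The class $\mathcal L$ of *pair interactions* consists of the linear operators $F$ that are bounded on $C(\overline\Omega)$ and on $C^\alpha(\overline\Omega)$ and satisfy $F1=0$. We write $\|F\|$ for the operator norm on $C(\overline\Omega)$. The subclass $\mathcal B$ consists of those with a kernel $K\in C^\infty(\overline\Omega\times\overline\Omega)$.

We call $F$ *monotone* if $\langle F\rho,\rho\rangle\ge0$, and *symmetric* if $\langle F\rho,\eta\rangle=\langle F\eta,\rho\rangle$, for all $\rho,\eta$ of mean zero. The terminal operator $G$ is always a member of $\mathcal L$ that is also bounded on $X$.

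Members of $\mathcal B$ are admissible non-local costs in the sense of [1], and for them $\|F\|=\sup_x\int|K(x,y)|\,dy$.

Now let $\Omega$ be the unit ball and $r=|x|$. For $\rho\in C(\overline\Omega)$ put

$$
\rho^\circ=\rho-\frac1{|\Omega|}\int_\Omega\rho,\qquad M(r)=\int_{|y|<r}\rho^\circ\,dy,\qquad \mu=M'.
$$

Then $M(0)=M(1)=0$, and $|M|\le1$ if $\rho$ is a probability density. Define

$$
\begin{aligned}
W\rho(x)&=\int_r^1M(s)\,ds,\qquad\quad V\rho(x)=n\int_r^1s^{n-1}M(s)\,ds,\\
D\rho(x)&=2\mu(r)-\mu(1)+(n-1)\int_r^1\frac{M(s)}{s^2}\,ds .
\end{aligned}\tag{2.1}
$$

The last integral is omitted when $n=1$. Lemma 4.1 shows that these are symmetric monotone pair interactions.

### 2.2. Main non-identifiability results

For two games with the same $\beta$ and $G$, consider the discrepancy of the data per unit mass, at mass one and at vanishing mass:

$$
\begin{aligned}
d_1&=\sup_{g\in\mathcal O_1}\|\mathcal N_1(g,0)-\mathcal N_2(g,0)\|_\infty,\\
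d_0&=\sup_{g\in\mathcal O_1}\ \lim_{a\downarrow0}\frac1a\|\mathcal N_1(ag,0)-\mathcal N_2(ag,0)\|_\infty .
\end{aligned}
$$

For small inputs, $\mathcal N_i$ refers to the unique small solution. Our benchmark is what the method of [1] yields in the class $\mathcal L$.

**Proposition 2.2.** *Let $\beta>0$ and $F_1,F_2\in\mathcal L$.*

*(a) For any Neumann eigenfunctions $\phi,\tilde\phi$ of $-\Delta$,*

$$
|\langle(F_1-F_2)\phi,\tilde\phi\rangle|\le C\,d_0,
$$

*where $C$ depends only on $\Omega,\beta,T,\phi,\tilde\phi$.*

*(b) If $\mathcal N_1(m_0,0)=\mathcal N_2(m_0,0)$ for all small $m_0\in\mathcal O$, then $F_1=F_2$. If moreover $F_1$ and $G$ are symmetric and $F_1g$ is non-constant for some $g\in X$, then $\kappa_1=\kappa_2$.*

Both conclusions of (b) fail on $\mathcal O_1$.

**Theorem 2.3.** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge1$, and let $\beta,T>0$. For $\kappa>0$ take*

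$$
F_\kappa=\beta D+\kappa V,\qquad G=W,\qquad\psi=0 .
$$

*These costs are symmetric and monotone, and the $F_\kappa$ are distinct. For every $m_0\in\mathcal O_1$, system (1.1) has exactly one solution, and*

$$
\mathcal N(m_0,0)=(0,\,Wm_0)\qquad\text{for every }\kappa>0 .
$$

The next theorem uses only the smooth kernels and the terminal condition of [1].

**Theorem 2.4.** *Let $\Omega=(-1,1)$, $\beta,T>0$, $G=0$, $\kappa_1=1$, $\kappa_2=2$ and $\phi(x)=\cos\pi x$. There is $C=C(\beta,T)$ such that, for every $c\ge1$, there are symmetric monotone $F_1,F_2\in\mathcal B$ with*

$$
\|F_i\|\le12\beta c+4c^2,\qquad\langle(F_2-F_1)\phi,\phi\rangle\ge\frac{c^2}{\pi^2},\qquad d_1\le Ce^{-cT/4}.
$$

*Consequently, suppose that $0<\tau\le1$ and that $|\langle(F_1-F_2)\phi,\phi\rangle|\le L\,d_1^{\,\tau}$ for all symmetric monotone $F_1,F_2\in\mathcal B$ of norm at most $R$. If $R\ge R_0(\beta,T)$, then*

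$$
L\ge\exp\big(\tau T\sqrt R/9\big).
$$

The model in [1] also allows $\beta=0$, although the proofs there are parabolic. On $(-1,1)$ the operator $W$ has the Lipschitz kernel $\frac12(1+x^2)-\max(|x|,|y|)$.

**Theorem 2.5.** *Let $\Omega=(-1,1)$, $\beta=0$, $G=0$ and $m_0\in\mathcal O_1$.*

*(a) For $\omega>0$ take $\kappa=\omega\tanh(\omega T)$, $F=\omega\coth(\omega T)\,W$ and $\psi=0$. Then (1.1) has exactly one solution, and $\mathcal N(m_0,0)=(0,Wm_0)$ for every $\omega$.*

*(b) For $l=1,2,\dots$ take $\kappa=2\pi l/T$ and $F=-(2\pi l/T)W$. Let $\psi\in X$ be even. Then (1.1) has a solution if and only if*

$$
\psi''(x)^2<2\big(m_0(x)+m_0(-x)\big)-1\qquad\text{on }[-1,1].\tag{2.2}
$$

*The solution is unique, and $\mathcal N(m_0,\psi)=(\psi(1),\psi)$. Neither the solvable inputs nor the data depend on $l$.*

Condition (2.2) holds near the uniform state $(m_0,\psi)=(\frac12,0)$.

## 3. Well-posedness of the forward problems

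In this section $\beta>0$.

For small $m_0\in X$ and $\psi=0$, system (1.1) is a polynomial equation between Hölder spaces. Its derivative at $(u,m)=(0,0)$ is invertible: one solves a heat equation for $m$ and then a backward heat equation for $u$. As in [1], the implicit function theorem gives a unique small solution, depending smoothly on $m_0$.

For probability densities we use two standard facts about the linear problem

$$
m_t-\beta\Delta m-\operatorname{div}(mb)=0,\qquad\partial_\nu m=0,\qquad m(\cdot,0)=m_0\in\mathcal O_1,\tag{3.1}
$$

where $b\cdot\nu=0$.

- If $b,\operatorname{div}b\in C^{\theta,\theta/2}(Q)$ with $0<\theta\le\alpha$, there is a unique solution in $C^{2+\theta,1+\theta/2}(Q)$, with the Schauder bound [14, Chapter IV]. It is a probability density at each time.
- The solution obeys a bound in $C^{\theta_0,\theta_0/2}(Q)$ for some $\theta_0\in(0,\alpha]$. The exponent and the bound depend only on $\Omega,\beta,T,m_0$ and a bound for $\|b\|_\infty$ [15, Chapter VI].

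Let $\mathcal P^\theta$ be the set of functions in $C^{\theta,\theta/2}(Q)$ that are probability densities at each time.

**Lemma 3.1.** *Let $\rho\mapsto u[\rho]$ be defined on $\mathcal P^\theta$ for all $\theta\in(0,\alpha]$. Assume that $\partial_\nu u[\rho]=0$ and that $\|\nabla u[\rho]\|_\infty$ is bounded independently of $\rho$. On bounded subsets of each $\mathcal P^\theta$, assume that $\nabla u[\rho]$ and $\Delta u[\rho]$ are bounded in $C^{\theta,\theta/2}$ and continuous in $\rho$ for the uniform norms. Then (3.1) with $b=\kappa\nabla u[m]$ has a solution $m\in C^{2+\alpha,1+\alpha/2}(Q)$.*

*Proof.* Send $\rho$ to the solution of (3.1) with $b=\kappa\nabla u[\rho]$. By the second fact, this map preserves a large closed ball of $\mathcal P^{\theta_0}$, which is convex and compact in $C(Q)$. The Schauder bound and uniqueness for (3.1) make the map continuous, so it has a fixed point. That point lies in $C^{2+\theta_0,1+\theta_0/2}\subset C^{\alpha,\alpha/2}$, and the first fact gives the stated regularity. ∎

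In particular, (1.1) is solvable for $F\in\mathcal B$, $G=0$, $\psi=0$ and every $m_0\in\mathcal O_1$. Indeed, take $u[\rho]=-\frac{2\beta}\kappa\log\varphi$, where

$$
\varphi_t+\beta\Delta\varphi=\tfrac{\kappa}{2\beta}(F\rho)\varphi,\qquad\partial_\nu\varphi=0,\qquad\varphi(\cdot,T)=1 .
$$

Since $|F\rho|\le\sup|K|$, the maximum principle and the $W^{2,1}_p$ estimate bound $\varphi$, $1/\varphi$ and $\nabla\varphi$ independently of $\rho$. Schauder estimates give the other hypotheses.

The next lemma is a quantitative form of the Lasry–Lions uniqueness argument [16].

**Lemma 3.2.** *Let $F,G$ be monotone, let $m_0\in\mathcal O_1$, and let $(u,m)$ solve (1.1). Let $(\tilde u,\tilde m)$ solve (1.1) with $h(x,t)$ added to the running cost and $g(x)$ added to the terminal cost. Put $\varepsilon=\|g\|_\infty+\int_0^T\|h(t)\|_\infty dt$. Then*

$$
\delta:=\sup_t\|\tilde m(t)-m(t)\|_{L^1}\le\kappa\varepsilon/\beta .
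$$

*In particular, (1.1) has at most one solution. If $G=0$ and $F\in\mathcal B$, then*

$$
\|\tilde u-u\|_{L^\infty(Q)}\le\big(1+\kappa\beta^{-1}T\sup|K|\big)\,\varepsilon.\tag{3.2}
$$

*Proof.* Let $w=\tilde u-u$ and $\rho=\tilde m-m$. Integration by parts gives

$$
\frac d{dt}\langle w,\rho\rangle=-\langle F\rho+h,\rho\rangle-\frac\kappa2\int_\Omega(m+\tilde m)|\nabla w|^2 .
$$

We have $\rho(0)=0$ and $w(T)=G\rho(T)+g$. Monotonicity therefore yields $\int_Q\tilde m|\nabla w|^2\le2\varepsilon\delta/\kappa$.

If $m_0>0$, put $\ell=\log(\tilde m/m)$. Then

$$
\frac d{dt}\int_\Omega\tilde m\ell=-\int_\Omega\tilde m\,\nabla\ell\cdot(\beta\nabla\ell+\kappa\nabla w)\le\frac{\kappa^2}{4\beta}\int_\Omega\tilde m|\nabla w|^2 .
$$

Pinsker's inequality $\|\rho\|_{L^1}^2\le2\int\tilde m\ell$ gives

$$
\delta^2\le\frac{\kappa^2}{2\beta}\int_Q\tilde m|\nabla w|^2 .
$$

This inequality uses only the two linear equations (3.1). It extends to $m_0\ge0$ by keeping the drifts fixed, starting from $(1-s)m_0+s/|\Omega|$, and letting $s\downarrow0$. Hence $\delta^2\le\kappa\varepsilon\delta/\beta$.

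Finally, $-w_t-\beta\Delta w+\frac\kappa2(\nabla u+\nabla\tilde u)\cdot\nabla w=F\rho+h$. By the maximum principle,

$$
\|w\|_\infty\le\varepsilon+\|G\rho(T)\|_\infty+\int_0^T\|F\rho\|_\infty\,dt .
$$

This gives uniqueness and (3.2). ∎

## 4. Analysis of linear value functions in two scenarios

### 4.1. Exact cancellation

Let $\Omega$ be the unit ball.

**Lemma 4.1.** *The operators $W,\nabla W,\nabla^2W,V,D$ are bounded on $C^\theta(\overline\Omega)$ for $0\le\theta<1$. The operators $W,V,D$ are symmetric monotone pair interactions. Moreover, $W\rho=\partial_\nu W\rho=0$ on $\partial\Omega$.*

*Proof.* With $e=x/r$,

$$
\nabla W\rho=-Me,\qquad\nabla^2W\rho=-\mu\,e\otimes e-\frac Mr(I-e\otimes e),
$$

$$
\mu(r)=r^{n-1}\int_{\partial\Omega}\rho^\circ(ry)\,dS(y),\qquad\frac{M(r)}r=r^{n-1}\int_\Omega\rho^\circ(ry)\,dy .
$$

The matrix $r^{n-1}e\otimes e$ is Lipschitz, and it equals $1$ when $n=1$. Also $|M(r)|\le Cr^n\|\rho\|_\infty$. The mapping properties follow. The boundary values follow from (2.1) and $M(1)=0$.

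For radial $f$ and $\eta$ of mean zero, $\langle f,\eta\rangle=\int_0^1f\mu_\eta\,dr$. Integrating by parts, we obtain

$$
\langle W\rho,\eta\rangle=\int_0^1M_\rho M_\eta,\qquad\langle V\rho,\eta\rangle=n\int_0^1r^{n-1}M_\rho M_\eta,
$$

$$
\langle D\rho,\eta\rangle=\int_0^1\Big(2\mu_\rho\mu_\eta+\frac{n-1}{r^2}M_\rho M_\eta\Big).
$$

These forms are symmetric and non-negative. ∎

Suppose that $m$ has mass $a$ and solves the second equation of (1.1) with a radial $u$. Integration over $\{|y|<r\}$ gives

$$
M_t=\beta\Big(\mu_r-\frac{n-1}r\mu\Big)+\kappa u_r\big(\mu+anr^{n-1}\big).\tag{4.1}
$$

**Lemma 4.2.** *If in addition $u=c(t)Wm$ with $c$ smooth, then*

$$
-u_t-\beta\Delta u+\frac\kappa2|\nabla u|^2=\big(\beta cD-c'W+a\kappa c^2V\big)m .
$$

*Proof.* Insert $u_r=-cM$ in (4.1) and integrate from $r$ to $1$. Since $\int_r^1M\mu=-\frac12M(r)^2$,

$$
(Wm)_t=\beta\Big(\mu(1)-\mu(r)-(n-1)\int_r^1\frac{\mu}{s}\,ds\Big)+\frac{\kappa c}2M^2-a\kappa c\,Vm .
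$$

Also $\Delta Wm=-\mu-(n-1)M/r$ and $|\nabla u|^2=c^2M^2$. The two multiples of $M^2$ cancel. The remaining terms give the claim, because $M(r)/r+\int_r^1\mu/s\,ds=\int_r^1M/s^2\,ds$. ∎

### 4.2. Approximate cancellation for smooth kernels

Let $\Omega=(-1,1)$. Extend $\mu(x)=\rho^\circ(x)+\rho^\circ(-x)$ to an even $2$-periodic function. Then $M(x)=\int_0^x\mu$ is odd and $2$-periodic.

Fix a smooth even probability density $\chi$, supported in $[-1,1]$, with non-negative Fourier transform. The convolution square of a suitable even bump function will do. For $0<\sigma\le\frac14$, let $J$ be convolution with $\chi_\sigma=\sigma^{-1}\chi(\cdot/\sigma)$. Define

$$
N=JM,\qquad W_\sigma\rho(x)=\int_x^1N,\qquad q(x)=\frac12N(x)^2+\int_x^1J(\mu N).\tag{4.2}
$$

The function $W_\sigma\rho$ is even and periodic, and it vanishes at $\pm1$ together with its derivative. Without the smoothing, $q$ would be zero.

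**Lemma 4.3.** *If $\rho$ is a continuous probability density, then $\|q\|_\infty\le16\,(\sigma\|\mu\|_\infty)^{3/2}$.*

*Proof.* Since $|N|\le1$ and $\int_{-1}^1|\mu|\le4$, we have $|q|\le5$. It therefore suffices to prove $|q|\le16\sigma^2\|\mu\|_\infty^2$.

Let $S(x)=2\int_0^x\chi_\sigma$. This function is odd and equals $\operatorname{sign}x$ for $|x|\ge\sigma$. Put

$$
\Theta(x,y,y')=1+S(x-y)S(y-y')+S(y-y')S(y'-x)+S(y'-x)S(x-y).
$$

Then $\Theta$ is symmetric in its three arguments, and $|\Theta|\le4$.

Suppose that the three points have diameter greater than $2\sigma$. Then one of the two extreme points, say $x$, is farther than $\sigma$ from both others. Hence $S(x-y)=S(x-y')=\pm1$, which gives $\Theta=0$. It follows that

$$
P(x)=\iint_{\mathbb R^2}\Theta(x,y,y')\mu(y)\mu(y')\,dy\,dy'
$$

satisfies $|P|\le64\sigma^2\|\mu\|_\infty^2$.

The derivative $\partial_x\Theta$ equals $2\chi_\sigma(x-y)\,[S(y-y')-S(x-y')]$ plus the same expression with $y$ and $y'$ exchanged. Since $N'=J\mu$,

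$$
\int[S(y-y')-S(x-y')]\,\mu(y')\,dy'=2\big(N(y)-N(x)\big).
$$

Thus $P'=8\big(J(\mu N)-NN'\big)=-8q'$. As $q(1)=0$, we conclude that $q=\frac18(P(1)-P)$, which gives the bound. ∎

## 5. Proofs of the main results

### 5.1. The main proofs

**Proof of Proposition 2.2.**

**Step I.** The first variation $(v,\rho)$ at $m_0=0$ in the direction $g$ solves

$$
\rho=e^{\beta t\Delta}g,\qquad-v_t-\beta\Delta v=F\rho,\qquad v(T)=G\rho(T),
$$

with Neumann conditions. It does not involve $\kappa$. Take $g=\phi$, and let $\lambda,\tilde\lambda$ be the eigenvalues of $\phi,\tilde\phi$. Then

$$
\langle v_1(0)-v_2(0),\tilde\phi\rangle=\langle(F_1-F_2)\phi,\tilde\phi\rangle\int_0^Te^{-\beta(\lambda+\tilde\lambda)t}\,dt .
$$

The function $\phi$ is the difference of the non-negative functions $\frac12(\|\phi\|_\infty\pm\phi)$. Hence $\|v_1(0)-v_2(0)\|_\infty\le|\Omega|\,\|\phi\|_\infty d_0$, which proves (a). The eigenfunctions span a dense subspace of $C(\overline\Omega)$, so $d_0=0$ implies $F_1=F_2=:F$.

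**Step II.** Choose $g\in X$ of mean zero with $Fg$ non-constant. Then $\nabla v\not\equiv0$.

The inputs $m_0=\varepsilon_1+\varepsilon_2g$ lie in $\mathcal O$ for all small $(\varepsilon_1,\varepsilon_2)$ in an open cone. The data therefore determine the initial value $w(0)$ of the mixed variation $(w,\eta)$. Since $F1=G1=0$, this variation solves

$$
\eta_t-\beta\Delta\eta=\kappa\Delta v,\quad\eta(0)=0,\qquad-w_t-\beta\Delta w=F\eta,\quad w(T)=G\eta(T).
$$

Test the equation for $w$ with $\rho$, use symmetry, and then test the equation for $\eta$ with $v$. This gives

$$
\langle w(0),g\rangle=\langle G\rho(T),\eta(T)\rangle+\int_0^T\langle F\rho,\eta\rangle\,dt=-\kappa\int_Q|\nabla v|^2 .
$$

Hence $\kappa_1=\kappa_2$. ∎

**Proof of Theorem 2.3.** By Lemma 4.1 and the bound $|M|\le1$, Lemma 3.1 applies to $u[\rho]=W\rho$. Let $m$ be the resulting density, and put $u=Wm$.

Lemma 4.2 with $a=c=1$ shows that $(u,m)$ satisfies the first equation of (1.1) with $F=F_\kappa$. The terminal condition holds by definition. Lemma 4.1 gives the regularity, the Neumann condition and $u|_\Sigma=0$. Clearly $u(\cdot,0)=Wm_0$.

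Uniqueness follows from Lemma 3.2. The $F_\kappa$ are distinct because $V\ne0$. ∎

**Proof of Theorem 2.4.** Let $\kappa\in\{1,2\}$, $\gamma=\kappa c$ and $\sigma=\frac14e^{-2cT/3}$. Constants $C$ depend only on $\beta$, $T$ and the fixed function $\chi$.

**Step I. The costs.** Define

$$
F_\kappa\rho(x)=\beta c\,\big(2J\mu(x)-J\mu(1)\big)+\kappa c^2\int_x^1J^2M .
$$

The numbers $\chi_j=\int\chi_\sigma(x)\cos(j\pi x)\,dx$ are non-negative and decay rapidly. We have $\mu=2\sum_{j\ge1}\langle\rho,\cos j\pi\,\cdot\rangle\cos j\pi x$. So $F_\kappa$ has the kernel

$$
K_\kappa(x,y)=2\sum_{j\ge1}\Big[\beta c\chi_j\big(2\cos j\pi x-(-1)^j\big)+\frac{\kappa c^2\chi_j^2}{j^2\pi^2}\big(\cos j\pi x-(-1)^j\big)\Big]\cos j\pi y .
$$

It follows that $F_\kappa$ belongs to $\mathcal B$ and is symmetric and monotone. Since $\chi_1\ge\cos\frac\pi4$,

$$
\langle(F_2-F_1)\phi,\phi\rangle=2c^2\chi_1^2/\pi^2\ge c^2/\pi^2 .
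$$

We also have $\|\mu\|_\infty\le4\|\rho\|_\infty$, $\|M\|_\infty\le\|\rho\|_{L^1}$ and $\|J\mu\|_\infty\le C\sigma^{-1}\|\rho\|_{L^1}$. Therefore

$$
\|F_\kappa\|\le12\beta c+4c^2,\qquad\sup|K_\kappa|\le Cc^2/\sigma.\tag{5.1}
$$

**Step II. An approximate equilibrium.** Fix any $m_0\in\mathcal O_1$. Lemma 3.1 provides $\tilde m$ solving the second equation of (1.1) with $\tilde u=cz$, where $z=W_\sigma\tilde m$. From now on $\mu,M,N,q$ refer to $\tilde m(t)$. By (4.1),

$$
M_t=\beta\mu_x-\gamma(1+\mu)N.\tag{5.2}
$$

The Neumann condition makes the periodic extension of $\mu$ twice differentiable, so (5.2) holds on $\mathbb R$. Apply $J$ and integrate from $x$ to $1$:

$$
z_t=\beta\big(J\mu(1)-J\mu\big)-\gamma\int_x^1JN+\frac\gamma2N^2-\gamma q.\tag{5.3}
$$

Since $z_x=-N$ and $z_{xx}=-J\mu$, it follows that

$$
-\tilde u_t-\beta\tilde u_{xx}+\frac\kappa2\tilde u_x^2=F_\kappa\tilde m+\kappa c^2q.\tag{5.4}
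$$

The data of $\tilde u$ are $(0,cW_\sigma m_0)$ for both values of $\kappa$.

**Step III. The defect in the running cost.** The function $f=1+\mu$ is non-negative and has integral $2$ over a period. It solves $f_t=\beta f_{xx}-\gamma(fN)_x$, with $|N|\le1$. For $0<s\le1$, the periodic heat kernel satisfies $\|\Gamma_s\|_\infty\le Cs^{-1/2}$ and $\|\partial_x\Gamma_s\|_{L^2}\le Cs^{-3/4}$.

Given $t\in(0,T]$, put $t_0=\max(0,t-c^{-2})$ and

$$
Y=\sup_{0<s\le t-t_0}s^{1/2}\|f(t_0+s)\|_\infty<\infty .
$$

Duhamel's formula and the inequality $\|f\|_{L^2}^2\le2\|f\|_\infty$ give

$$
Y\le C+C\gamma\,Y^{1/2}\sup_{s\le c^{-2}}s^{1/2}\int_0^s(s-s')^{-3/4}s'^{-1/4}\,ds'\le C+CY^{1/2}.
$$

Thus $Y\le C$, and $\|\mu(t)\|_\infty\le Cc\,t^{-1/2}$ independently of $m_0$.

Taylor's formula gives $\|Jz-z\|_\infty\le\frac12\sigma^2\|\mu\|_\infty$. Together with Lemma 4.3, this yields

$$
\int_0^T\big(\|q\|_\infty+\|Jz-z\|_\infty\big)\,dt\le C(c\sigma)^{3/2}.\tag{5.5}
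$$

**Step IV. The defect in the terminal cost.** We have $\int_x^1JN=Jz(x)-Jz(1)$. So (5.3) can be written as

$$
z_t-\beta z_{xx}-\frac\gamma2z_x^2+\gamma z=\lambda(t)-\gamma\,(q+Jz-z),
$$

where $\lambda$ does not depend on $x$. Let $\zeta'+\gamma\zeta=\lambda$ with $\zeta(0)=0$. Apply the maximum principle to the periodic function $z-\zeta$. Using $\|z(0)\|_\infty\le1$ and (5.5), we get

$$
\|z(T)-\zeta(T)\|_\infty\le e^{-\gamma T}+C\gamma(c\sigma)^{3/2}.
$$

Because $z(1,T)=0$, the norm $\|z(T)\|_\infty$ is at most twice this quantity.

**Step V. Conclusion.** Let $(u,m)$ be the solution of (1.1) with $F=F_\kappa$, $G=0$ and $\psi=0$. It exists and is unique by Section 3. By (5.4), Lemma 3.2 applies with $h=\kappa c^2q$ and $g=cz(T)$. Steps III and IV give

$$
\varepsilon\le C\big(ce^{-cT}+c^{7/2}\sigma^{3/2}\big)\le Cc^{7/2}e^{-cT}.
$$

By (3.2) and (5.1),

$$
\|u-\tilde u\|_{L^\infty(Q)}\le Cc^{11/2}e^{-cT/3}\le Ce^{-cT/4}.
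$$

For every $m_0\in\mathcal O_1$, both games thus have data within $Ce^{-cT/4}$ of $(0,cW_\sigma m_0)$. This proves the bound on $d_1$.

Finally take $c=\frac49\sqrt R$. For large $R$ we have $12\beta c+4c^2\le R$, and hence

$$
L\ge\pi^{-2}c^2C^{-\tau}e^{\tau cT/4}\ge e^{\tau T\sqrt R/9}.\qquad∎
$$

**Proof of Theorem 2.5.** Write $F=bW$, and let $M_0$ be the function $M$ associated with $m_0$.

**Step I. Reduction to a linear system.** Let $(u,m)$ be a solution. Since $Fm$ and $\psi$ are even, $u(x,t)-u(-x,t)$ solves a homogeneous transport equation with zero terminal value. Its velocity is $C^1$ and vanishes at $\pm1$. Hence $u$ is even.

At $x=1$ the first equation of (1.1) gives $u_t=0$, so $u|_\Sigma=\psi(1)$. On $[0,1]$, the functions $v=u_x$ and $M$ satisfy

$$
v_t-\kappa vv_x=bM,\qquad M_t-\kappa vM_x=\kappa v.\tag{5.6}
$$

Let $\xi(x,t)$ be the flow of $-\kappa v$, with $\xi(x,0)=x$. This is a $C^1$ flow, so $\xi_x>0$. The values $\hat v,\hat M$ along it obey

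$$
\hat v_t=b\hat M,\qquad\hat M_t=\kappa\hat v,\qquad\xi=x+M_0-\hat M,\qquad\hat v(x,T)=\psi'(\xi(x,T)).\tag{5.7}
$$

**Step II. The data.** In case (a), $\kappa b=\omega^2$ and $\hat v(\cdot,T)=0$. Therefore

$$
\hat M=\vartheta(t)M_0,\qquad\hat v=\frac{\vartheta'(t)}\kappa M_0,\qquad\vartheta(t)=\frac{\cosh\omega(T-t)}{\cosh\omega T}.
$$

It follows that $v(\cdot,0)=-M_0$, and so $u(\cdot,0)=Wm_0$. Since $M_0'\ge-1$, these formulas give $\xi_x=1+(1-\vartheta)M_0'\ge\vartheta>0$ for every $m_0$.

In case (b), $\kappa=-b=\omega:=2\pi l/T$, and every solution of the first two equations in (5.7) is $T$-periodic. Thus $\xi(x,T)=x$ and $v(\cdot,0)=\psi'$, so $u(\cdot,0)=\psi$. Moreover,

$$
\hat M=M_0\cos\omega t+\psi'\sin\omega t,\qquad\min_t\xi_x=1+M_0'-\sqrt{(M_0')^2+(\psi'')^2}.
$$

This minimum is positive exactly when $(\psi'')^2<1+2M_0'$, which is (2.2).

In both cases the formulas determine $\xi$ and $v$, and hence $u$ and $m$. This proves uniqueness, and the necessity of (2.2).

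**Step III. Existence.** Define $\hat v,\hat M,\xi$ by the formulas above, and suppose that $\xi_x>0$. The functions $M_0$ and $\psi'$ vanish at $0$ and $1$. So $\xi(\cdot,t)$ is a $C^1$ diffeomorphism of $[0,1]$.

Composing with its inverse gives $C^1$ solutions $v,M$ of (5.6) that vanish at both endpoints. Set $u(x,t)=\psi(1)-\int_{|x|}^1v$. Let $m(t)$ be the image of $m_0$ under the odd extension of $\xi(\cdot,t)$.

Then $m$ solves the continuity equation, and $\int_{|y|<\xi}m=x+M_0=\xi+\hat M$. So $M$ is the function associated with $m$. Integrating the first equation of (5.6) from $|x|$ to $1$ gives $-u_t+\frac\kappa2u_x^2=bWm$. The terminal condition follows from (5.7). ∎

### 5.2. Comparison and discussion of the examples

**The role of the mass.** Take $n=1$ in Theorem 2.3, and linearise at the uniform density of mass $a$. In the mode $\rho\propto\cos\pi x$, the linearised value function is $\vartheta(t)W\rho$ plus a function of $t$, where

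$$
-\vartheta'=2\beta\pi^2(1-\vartheta)+\kappa(1-a\vartheta^2),\qquad\vartheta(T)=1 .
$$

For $a=1$ we get $\vartheta\equiv1$. For $a<1$ we have $1\le\vartheta<a^{-1/2}$, so $\vartheta(0)$ increases strictly with $\kappa$. The linearised data at any one mass $a<1$ therefore separate these games.

Small masses also separate the games of Theorem 2.5. At mass $a$, (5.7) holds with $\hat M_t=a\kappa\hat v$ and $\xi=x+(M_0-\hat M)/a$. For $\psi=0$ and $m_0=ag$, this gives $a^{-1}u(\cdot,0)\to bT\,Wg$ as $a\downarrow0$.

**Two variants.** If the running cost may depend on time, Theorem 2.3 needs no terminal interaction. Take $c(t)=T-t$ in Lemma 4.2. The monotone costs

$$
W+\beta(T-t)D+\kappa(T-t)^2V,\qquad G=0,
$$

then have the data $(0,TWm_0)$ for all $\kappa$, by the same proof.

Restricting the one-dimensional examples to even densities gives games on $(0,1)$ whose inputs need no symmetry. The cost of Theorem 2.3 becomes

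$$
2\beta(m-1)-\beta\big(m(1)-1\big)+\kappa\int_x^1\!\!\int_0^s(m-1)\,dy\,ds,
$$

which is strictly monotone. In this version the conclusions concern $u(\cdot,0)$ and $u(1,\cdot)$, but not $u(0,\cdot)$.

**The regularity of $W$.** The construction of Theorem 2.3 cannot work with a $C^2$ kernel.

**Proposition 5.1.** *Let $\beta>0$ and $F\in\mathcal L$, and let $U$ be an integral operator with kernel in $C^2(\overline\Omega\times\overline\Omega)$. Suppose that, for every $m_0\in\mathcal O_1$, system (1.1) has a solution with $u(t)=Um(t)$ for all $t$. Then $U\rho$ is constant for every $\rho$ of mean zero.*

*Proof.* Take $m_0=|\Omega|^{-1}+s\rho$, with $\rho\in X$ of mean zero. The coefficient of $s^2$ in the first equation at $t=0$ gives

$$
\tfrac12|\nabla U\rho(x)|^2+\int_\Omega\nabla_yU(x,y)\cdot\nabla U\rho(y)\,\rho(y)\,dy=0 .
$$

By approximation, this identity and the condition $\partial_\nu U\rho=0$ hold for $\rho=\delta_y-\delta_{y'}$.

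Put $f=U(\cdot,y)-U(\cdot,y')$, and let $x,y,y'$ all move with velocity $-\kappa\nabla f$. The velocities are $C^1$ and tangent to $\partial\Omega$, so the motion exists for all time. The identity now reads $f_t=E$, where $E=\frac\kappa2|\nabla f|^2$.

Hence $E_t=\kappa\nabla f\cdot\nabla E$, so $E$ is constant along $x(t)$. Moreover $\frac d{dt}f(x(t),t)=-E$. Since $f$ is bounded, $E=0$. The starting points were arbitrary, so $\nabla_xU(x,y)$ does not depend on $y$. ∎

**What is not claimed.** The a priori bound in Theorem 2.4 concerns $\sup_x\int|K|\,dy$, and the $C^k$ norms of those kernels grow exponentially in $c$. That theorem rules out stability constants of subexponential size in $\sqrt R$. It does not assert exact non-uniqueness for smooth kernels. For $\beta>0$ all our examples keep the terminal cost fixed, and they do not decide what can be recovered at unit mass when $\psi$ is varied freely.
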